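# Asymptotic Normality of Hierarchical Regression Quantiles with and without a Bahadur Representation

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian, Tang and Chan gave a Bahadur representation and a normal limit for a kernel-weighted regression quantile in a two-level model, assuming independent responses. We study the same estimator with arbitrary dependence within units, units of unbounded size, and coefficients that converge at different rates. The design is fixed with bounded leverage, the marginal densities are Lipschitz, and the centre is the population minimizer. We prove that the estimator, normalized by the score covariance at the fitted value, is asymptotically normal if the largest unit weight is negligible relative to the smallest standard deviation of the score. We then consider $n$ units of comparable weight, bandwidth $h$, and random effects whose density has a bounded logarithmic gradient. The usual sandwich normal approximation holds in total variation if $nh^2\to\infty$, and the Bahadur representation holds for every linear combination if $nh^{8/3}\to\infty$. Neither condition can be weakened, so normality can hold where the representation fails. For Gaussian random effects the same conditions suffice up to logarithmic factors.

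**Keywords** hierarchical models, quantile regression, Bahadur representation, local limit theorem

**MR(2020) Subject Classification** 62G08, 62G20, 60F05

## 1 Introduction

Pupils in one school, or repeated measurements on one patient, resemble each other. This dependence does not affect all features of a regression curve equally. The height of the curve is learned by averaging over units, whereas its slope can also be learned from comparisons within units, in which much of the shared variation cancels.

Tian, Tang and Chan [1] combined the regression quantiles of Koenker and Bassett [2] with a two-level model. Near a point $x$, their model reads

$$Y_{ij}=\widetilde X_{ij}^T\{W_i\gamma(x)+U_i\}+\epsilon_{ij},\qquad \widetilde X_{ij}=(1,(X_{ij}-x)^T)^T, \tag{1.1}$$

where $U_i$ is the random effect of unit $i$. Their Theorems 1 and 2 give a Bahadur representation and a normal limit for a kernel estimator of $\gamma(x)$. Both assume that all the $Y_{ij}$ are independent, which is generally false when responses share a random effect.

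Quantile regression with dependent units of bounded size has since been treated in [3, 4], and its kernel version in [5]. Units of unbounded size are allowed by Hansen and Lee [6] for means and smooth estimators, and in [7, 8] for local linear mean regression. The closest results for quantiles are those of Yomakou, Taamouti and Tsyawo [9], who allow arbitrary sizes by averaging scores within clusters, and of Hounyo and Lin [10] for two-way clustering. A different estimator, which fits one intercept per unit, is studied in [11–13]. As far as we know, the existing normal limits for clustered regression quantiles all rest on a linear representation.

That route meets an obstacle in (1.1), where the rates are mixed in the sense of [14]. Take $n$ large units of comparable weight, and multiply the slope by the bandwidth $h$ to make the design well conditioned. The height then has standard deviation of order $n^{-1/2}$, while that of the rescaled slope can be as small as $hn^{-1/2}$. The usual bound on the Bahadur remainder, of order $n^{-3/4}$, is negligible for the slope only if $nh^4\to\infty$. Yet the typical smoothing bias of a slope, of order $h^2$, is negligible on the root-$n$ scale only if $nh^4\to0$.

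We remove this obstacle under the design and density conditions of Section 3. Theorem 1 gives normality under arbitrary dependence within units, provided that each unit is negligible in every direction. It places no restriction on the ratio of the rates. For units of comparable weight and random effects with a bounded logarithmic density gradient, Theorems 2–4 identify two sharp thresholds: $nh^2\to\infty$ for the sandwich normal limit and, within that range, $nh^{8/3}\to\infty$ for the Bahadur representation. No proof based on that representation can therefore cover the range between them.

Our proof approximates the density of a slightly perturbed estimator by means of a local limit theorem for the score. Relating the density of an estimator to that of its score at zero is an old idea [2, 15], which Portnoy [16] used for regression quantiles of independent observations. We also use Fourier smoothing as in [17, 18] and convexity as in [19]. The work here is to make this approach uniform over ill-conditioned covariances and arbitrary joint laws within units, and to exploit the fact that a change of $\gamma$ in (1.1) is a translation of the random effects.

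Section 2 defines the estimator, and Section 3 states the limit theorems. Section 4 gives two examples that establish sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Models and Estimation

Unit $i$ has responses $Y_{ij}$ and covariates $X_{ij}\in\mathbb R^d$, $j=1,\dots,n_i$, and a $(d+1)\times f$ matrix $W_i$ of level-2 predictors. The covariates are non-random. In (1.1), the errors $\epsilon_{ij}$ include any remainder of the local linear approximation. The numbers $d$, $f$ and $\tau\in(0,1)$ are fixed, and everything else may vary with $n$.

Put $z_{ij}=W_i^T\widetilde X_{ij}$. Let the weights $w_{ij}$ be proportional to $K((X_{ij}-x)/h)\ge0$ and sum to one. The proofs apply equally to any other non-random nonnegative weights. We discard observations of weight zero, so that *$n$ is the number of units that meet the kernel window*. Write

$$\kappa_i=\sum_jw_{ij},\qquad \kappa=\max_i\kappa_i .$$

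Then $\kappa\ge1/n$ and $\sum_i\kappa_i^2\le\kappa$. We say that the units have *comparable weight* if $\kappa=O(1/n)$.

Let $\psi_\tau(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. Given non-random offsets $e_{ij}$, the estimator $\widehat\gamma$ of [1, (2.5)] minimizes

$$Q(b)=\sum_{i,j}w_{ij}\,\rho_\tau(Y_{ij}-z_{ij}^Tb-e_{ij}). \tag{2.1}$$

We take the lexicographically smallest minimizer. This choice is equivariant: adding $z_{ij}^Tb$ to every response adds $b$ to $\widehat\gamma$.

Let $\gamma_n$ minimize $E\{Q(b)-Q(0)\}$, and put $r_{ij}=Y_{ij}-z_{ij}^T\gamma_n-e_{ij}$. In [1], $e_{ij}$ is the $\tau$-th quantile of $\widetilde X_{ij}^TU_i+\epsilon_{ij}$. In that case we call the offsets *exact*; then $\gamma_n=\gamma(x)$ and $E\psi_\tau(r_{ij})=0$ for all $i,j$. For other offsets, $\gamma_n-\gamma(x)$ is a deterministic bias.

## 3 Asymptotic Results

The letters $c,C$ denote positive constants that do not depend on $n,i,j$. Matrices carry the Frobenius norm.

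**Assumption 1** *The vectors $(Y_{i1},\dots,Y_{in_i})$, $i=1,\dots,n$, are independent. On $[-c,c]$, each $r_{ij}$ has a density $g_{ij}$ that is bounded by $C$ and Lipschitz with constant $C$.*

**Assumption 2** *The matrix $\Delta_n=\sum_{i,j}w_{ij}g_{ij}(0)z_{ij}z_{ij}^T$ is nonsingular, the vectors $v_{ij}=\Delta_n^{-1/2}z_{ij}$ satisfy $|v_{ij}|\le C$, and $\kappa\to0$.*

The third assumption is needed only for some of the results.

**Assumption 3** *Model (1.1) holds with independent pairs $(U_i,\epsilon_i)$, where $\epsilon_i=(\epsilon_{ij})_j$. Given $\epsilon_i$, the vector $U_i$ has a positive, continuously differentiable density $p_i(\cdot\mid\epsilon_i)$, and $s_i=\nabla\log p_i(U_i\mid\epsilon_i)$ satisfies $E|s_i|^2\le C$. Moreover, $h\to0$ and $\|W_i\Delta_n^{-1/2}\|\le C/h$.*

Under Assumption 3, put

$$J=1+\max_i(E|s_i|^q)^{1/q},\qquad q=2+\log n .$$

**Remark** The sizes $n_i$ need not be bounded, and Assumption 3 allows dependent, discrete or heavy-tailed errors. Suppose that the $U_i$ have a fixed nondegenerate law and are independent of the errors. Then $J=O(1)$ for multivariate $t$ laws, including the Cauchy law, and for independent logistic coordinates. For Gaussian laws, $J=O(\sqrt{\log n})$.

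The bounds on $v_{ij}$ and $W_i\Delta_n^{-1/2}$ hold in the usual local linear setting. There $K$ has compact support, $g_{ij}(0)\ge c$, and the $W_i$ are bounded with separate blocks for height and slope. In addition, the weighted Gram matrix is uniformly positive definite once $X_{ij}-x$ is divided by $h$.

We work with the standardized parameter $\theta=\Delta_n^{1/2}(b-\gamma_n)$. Write $\widehat\theta=\Delta_n^{1/2}(\widehat\gamma-\gamma_n)$ and

$$S_i(\theta)=\sum_jw_{ij}v_{ij}\psi_\tau(r_{ij}-v_{ij}^T\theta),\qquad S=\sum_iS_i,\qquad \Sigma(\theta)=\operatorname{Var}S(\theta).$$

With $\Sigma=\Sigma(0)$, the sandwich covariance of $\widehat\gamma$ is

$$V_n=\Delta_n^{-1/2}\Sigma\Delta_n^{-1/2}=\Delta_n^{-1}\Big\{\sum_i\operatorname{Var}\Big(\sum_jw_{ij}z_{ij}\psi_\tau(r_{ij})\Big)\Big\}\Delta_n^{-1}.$$

Five lemmas prepare the theorems. The first collects elementary bounds.

**Lemma 1** *Under Assumptions 1–2, $|S_i(\theta)|\le C\kappa_i$ and $\|\Sigma(\theta)\|\le C\kappa$ for all $\theta$. If $|\theta|$, $|\theta'|$ and $\delta$ are below a small constant, then:*

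(a) *$\nabla ES(\theta)=-I+O(|\theta|)$ and $ES(\theta)=-\theta+O(|\theta|^2)$;*

(b) *$\omega_i(\theta,\delta):=\sup_{|t|\le\delta}|S_i(\theta+t)-S_i(\theta)|$ satisfies $E\omega_i\le C\kappa_i\delta$ and $E\omega_i^2\le C\kappa_i^2\delta$;*

(c) *$\|\Sigma(\theta)-\Sigma(\theta')\|\le C\kappa|\theta-\theta'|$.*

In the next three lemmas, $\ell$ is any deterministic sequence with

$$\ell/\kappa\to\infty,\qquad \ell\le\sqrt\kappa . \tag{3.1}$$

The ratio $\ell/\kappa$ may diverge arbitrarily slowly. Let $\phi$ be the standard normal density on $\mathbb R^f$, and put $\phi_\ell(u)=\ell^{-f}\phi(u/\ell)$.

**Lemma 2** *Let $(Z_i,D_i)$ be independent pairs of random vectors with $Z_i\in\mathbb R^f$ and $|Z_i|\le C\kappa$. Put $Z=\sum_iZ_i$ and $L=(\operatorname{Var}Z+\ell^2I)^{1/2}$. For large $n$, uniformly over such arrays and over $A\ge1$:*

(a) *$\sup_zP(|Z-z|\le A\ell)\le C(A\ell)^f/\det L$;*

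(b) *$E\phi_\ell(Z)=\{\phi(L^{-1}EZ)+o(1)\}/\det L$;*

(c) *with the maximum taken over all sets $\mathcal I$ of indices,*

$$E\Big[\Big|\sum_iD_i\Big|\,;\,|Z|\le A\ell\Big]\le\frac{C(A\ell)^f}{\det L}\max_{\mathcal I}E\Big|\sum_{i\in\mathcal I}D_i\Big| .$$

Let $\xi\sim N(0,I)$ be independent of the data, and define

$$\check\theta=\widehat\theta+\ell\xi,\qquad L(\theta)=\{\Sigma(\theta)+\ell^2I\}^{1/2}.$$

**Lemma 3** *Under Assumptions 1–2, for fixed $A,B\ge1$ and uniformly in $|\theta|\le B\sqrt\kappa$,*

$$E\big[\phi_\ell(\widehat\theta-\theta)\,;\,|S(\theta)|\le A\ell\big]\ge\frac{\phi(L(\theta)^{-1}\theta)-C/A-o(1)}{\det L(\theta)},$$

*where $C$ does not depend on $A$ or $B$.*

The left side is the density of $\check\theta$ restricted to the event $\{|S(\check\theta)|\le A\ell\}$. Part (c) of the next lemma takes the place of stochastic equicontinuity.

**Lemma 4** *Under Assumptions 1–2:*

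(a) *$L(\check\theta)^{-1}\check\theta\xrightarrow{D}N(0,I)$.*

(b) *$S(\check\theta)=O_P(\ell)$, and both $\check\theta$ and $\widehat\theta$ are $O_P(\sqrt\kappa)$.*

(c) *Let $D_i(\theta)$ be a measurable function of $\theta$ and of the data of unit $i$. Suppose that, for every $B$,*

$$\sup_{|\theta|\le B\sqrt\kappa}\ \max_{\mathcal I}E\Big|\sum_{i\in\mathcal I}D_i(\theta)\Big|\to0 .$$

*Then $\sum_iD_i(\check\theta)=o_P(1)$.*

The last lemma describes what the random effects contribute.

**Lemma 5** *Under Assumptions 1–3:*

(a) *$\lambda_{\min}(\Sigma(\theta))\ge ch^2/n$ for all $\theta$ in a fixed neighbourhood of zero.*

(b) *Let $0\le G\le C$ be measurable, and put $\varphi(\theta)=EG\big((r_{ij}-v_{ij}^T\theta)_j\big)$. Then, for all $\theta,\theta'$,*

$$\varphi(\theta)+n^{-4}\le e^{CJ|\theta-\theta'|/h}\{\varphi(\theta')+n^{-4}\}.$$

Our first theorem assumes no structure for the dependence within units.

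**Theorem 1** *Let Assumptions 1–2 hold, and put $\widetilde\Sigma=\Sigma(\widehat\theta)$. If the offsets are exact, one may instead take the cluster-robust matrix $\widetilde\Sigma=\sum_iS_i(\widehat\theta)S_i(\widehat\theta)^T$. If*

$$\lambda_{\min}(\widetilde\Sigma)/\kappa^2\to\infty\quad\text{in probability}, \tag{3.2}$$

*then*

$$\widetilde\Sigma^{-1/2}\Delta_n^{1/2}(\widehat\gamma-\gamma_n)\xrightarrow{D}N(0,I). \tag{3.3}$$

Condition (3.2) is the analogue of the elementary condition for a sum of bounded independent vectors to be asymptotically normal. In the hierarchical model it can be verified, and the normalization can be made deterministic.

**Theorem 2** *Let Assumptions 1–3 hold, and let $n\kappa^2=o(h^2)$.*

(a) *Relations (3.2) and (3.3) hold for each choice of $\widetilde\Sigma$ allowed in Theorem 1.*

(b) *If also $J^2\kappa=o(h^2)$, then the law of $V_n^{-1/2}(\widehat\gamma-\gamma_n)$ converges to $N(0,I)$ in total variation.*

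We next consider the Bahadur representation

$$V_n^{-1/2}\Big\{\widehat\gamma-\gamma_n-\Delta_n^{-1}\sum_{i,j}w_{ij}z_{ij}\psi_\tau(r_{ij})\Big\}=o_P(1). \tag{3.4}$$

It says that, for every linear combination of the coefficients, the remainder is negligible relative to the standard deviation of the linear term.

**Theorem 3** *Let Assumptions 1–2 hold. Then (3.4) holds, and $V_n^{-1/2}(\widehat\gamma-\gamma_n)\xrightarrow{D}N(0,I)$, in each of the following cases.*

(a) *The conditions of Theorem 2(b) hold and $J^2n\kappa^{5/2}=o(h^4)$.*

(b) *Given a unit effect $U_i$, whose law is arbitrary, the $r_{ij}$ are independent with densities bounded by $C$ on $[-c,c]$. In addition, $E\operatorname{Var}\{\psi_\tau(r_{ij})\mid U_i\}\ge c$ and $\lambda_{\min}(\Sigma)/\kappa^2\to\infty$.*

Under our design conditions, case (b) with $U_i=0$ and each observation treated as a unit recovers the conclusions of Theorems 1 and 2 of [1].

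For units of comparable weight, the sufficient conditions in Theorems 2 and 3(a) are as follows.

| Conclusion | $J=O(1)$ | Gaussian $U_i$ |
|---|---|---|
| Normal limit (3.3) | $nh^2\to\infty$ | $nh^2\to\infty$ |
| Normal limit with $V_n$, in total variation | $nh^2\to\infty$ | $nh^2/\log n\to\infty$ |
| Bahadur representation (3.4) | $nh^{8/3}\to\infty$ | $nh^{8/3}/(\log n)^{2/3}\to\infty$ |

## 4 Two Examples

Take $d=1$, $x=0$, $\tau=1/2$, $W_i=I_2$, $\gamma(x)=0$, $e_{ij}=0$, $K=1_{[-1,1]}$ and $h\to0$. The coordinates of $U_i=(U_{i0},U_{i1})^T$ are independent, and are either all standard logistic or all standard normal. The errors are independent of each other and of the $U_i$. An observation is *noisy* if $\epsilon_{ij}\sim N(0,1)$ and *noiseless* if $\epsilon_{ij}=0$. Put $m=n^4$.

**Example I** Unit 1 has $2m$ noiseless observations at $h$. Every other unit has $m$ noisy observations at each of $\pm h$.

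**Example II** Every unit has $m$ noisy observations at each of $\pm h$, and $m$ noiseless observations at each of $\pm h^{4/3}$.

In both examples $\kappa=1/n$, and the offsets are exact by symmetry. The residual densities are uniformly bounded, Lipschitz and bounded below at zero. The matrix $\Delta_n$ lies between two constant multiples of $\operatorname{diag}(1,h^2)$. Hence Assumptions 1–3 hold.

**Theorem 4**

(a) *In Example I, if $nh^2\not\to\infty$, then $V_n^{-1/2}(\widehat\gamma-\gamma_n)$ does not converge in distribution to $N(0,I)$.*

(b) *In Example II, if $nh^2\to\infty$ but $nh^{8/3}\not\to\infty$, then (3.4) fails.*

For instance, take $h=n^{-2/5}$ in Example II. The estimated slope is root-$n$ consistent and asymptotically normal with the sandwich variance, but it is not asymptotically equivalent to its Bahadur linear term.

## 5 Conclusion

The independence assumed in [1] can be replaced by arbitrary dependence within units, subject to Assumptions 1–2 and (3.2). Under Assumption 3, with comparable weights and $J=O(1)$, the sandwich normal limit and the Bahadur representation have different sharp thresholds.

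As in the main theorems of [1], the offsets are non-random and $\Delta_n$ is a population quantity. We have not studied their estimation or expanded the bias $\gamma_n-\gamma(x)$. We also leave open whether the logarithms in the Gaussian column of the table are necessary.

## Appendix

We use two elementary bounds for square roots; see [20] for results of this kind. If $P$ and $M$ are positive definite, then

$$\|P-M\|\le\frac{\|P^2-M^2\|}{\lambda_{\min}(P)+\lambda_{\min}(M)},\qquad \|I-P^{-1}M\|\le\|P^{-1}(P^2-M^2)M^{-1}\|. \tag{A1}$$

Both follow entry by entry from $P(P-M)+(P-M)M=P^2-M^2$, written in an eigenbasis of $P$ on the left and one of $M$ on the right.

**Proof of Lemma 1** The first two bounds follow from $|v_{ij}|\le C$ and $\sum_i\kappa_i^2\le\kappa$. The definition of $\gamma_n$ gives $ES(0)=0$, and

$$\nabla ES(\theta)=-\sum_{i,j}w_{ij}g_{ij}(v_{ij}^T\theta)v_{ij}v_{ij}^T .$$

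This proves (a). Part (b) follows from

$$\omega_i\le C\sum_jw_{ij}1\{|r_{ij}-v_{ij}^T\theta|\le C\delta\}\le C\kappa_i.$$

Finally, $\|\operatorname{Var}S_i(\theta)-\operatorname{Var}S_i(\theta')\|\le C\kappa_iE|S_i(\theta)-S_i(\theta')|$. Summing and using (b) gives (c). ∎

**Proof of Lemma 2** Write $\Gamma=\operatorname{Var}Z$ and fix $M\ge1$. For $|t|\le M/\ell$ we have $|t^T(Z_i-EZ_i)|\le CM\kappa/\ell=o(1)$. The third absolute moment of this variable is therefore $o(1)$ times its variance. Expanding each characteristic function gives

$$Ee^{\mathrm it^TZ}=\exp\{\mathrm it^TEZ-\tfrac12(1+o(1))t^T\Gamma t\}\quad\text{uniformly for }|t|\le M/\ell. \tag{A2}$$

(a) Choose a nonnegative integrable function that is at least one on the unit ball and whose Fourier transform is supported in that ball. Fourier inversion and (A2) give

$$P(|Z-z|\le\ell)\le C\ell^f\int_{|t|\le1/\ell}e^{-t^T\Gamma t/4}dt\le C\ell^f\int e^{-t^TL^2t/4}dt\le\frac{C\ell^f}{\det L}.$$

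Covering by balls of radius $\ell$ proves (a), and also

$$E(1+|Z|/\ell)^{-f-1}\le C\ell^f/\det L. \tag{A3}$$

The same bounds hold for a Gaussian vector $Z'$ with the mean and covariance of $Z$.

(b) Fix $\eta>0$. A smooth truncation of the Fourier transform of $\phi$ gives a function $\phi^*$ with

$$|\phi(u)-\phi^*(u)|\le\eta(1+|u|)^{-f-1},$$

whose transform has compact support and is bounded by $e^{-|t|^2/2}$. By (A3), replacing $\phi$ by $\phi^*$ changes $E\phi_\ell(Z)$ and $E\phi_\ell(Z')$ by at most $C\eta/\det L$. By (A2),

$$|E\phi^*_\ell(Z)-E\phi^*_\ell(Z')|\le o(1)\int t^T\Gamma t\;e^{-t^TL^2t/4}dt=o(1/\det L).$$

Since $E\phi_\ell(Z')=\phi(L^{-1}EZ)/\det L$ and $\eta$ is arbitrary, (b) follows.

(c) The matrices $M_i=L^{-1}\operatorname{Var}(Z_i)L^{-1}$ satisfy $\sum_i\operatorname{tr}M_i\le f$ and $\|M_i\|\le C\kappa^2/\ell^2$. For independent random signs,

$$E\Big\|\sum_i\pm M_i\Big\|^2=\sum_i\|M_i\|^2=o(1).$$

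Fix signs for which this norm is at most $1/2$, and split the indices into $\mathcal I_1$ and $\mathcal I_2$ by sign. Then

$$\sum_{i\in\mathcal I_k}\operatorname{Var}Z_i+\ell^2I\ge L^2/4,\qquad k=1,2.$$

Condition on the pairs in $\mathcal I_1$, and apply (a) to the sum over $\mathcal I_2$. This gives

$$E\Big[\Big|\sum_{i\in\mathcal I_1}D_i\Big|;|Z|\le A\ell\Big]\le \frac{C(A\ell)^f}{\det L}E\Big|\sum_{i\in\mathcal I_1}D_i\Big|.$$

Exchange the two sets and add. ∎

**Proof of Lemma 3** The vector $-S(\theta')$ is a subgradient of the standardized criterion at $\theta'$. Hence

$$S(\theta')^T(\widehat\theta-\theta')\ge0\quad\text{for all }\theta'. \tag{A4}$$

Fix $\eta\in(0,1)$ and a finite $\eta/10$-net $\mathcal T$ of the ball of radius $A+1$. We claim that $|S(\theta)|\le A\ell$ and

$$\max_{t\in\mathcal T}|S(\theta+\ell t)-S(\theta)+\ell t|\le\eta\ell/10 \tag{A5}$$

together imply $|\widehat\theta-\theta-S(\theta)|\le\eta\ell$.

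Put $s=S(\theta)/\ell$ and $y=(\widehat\theta-\theta)/\ell$, and suppose that $|y-s|>\eta$. Let $e=(y-s)/|y-s|$, and choose $t\in\mathcal T$ within $\eta/10$ of $s+\eta e/2$. Then $S(\theta+\ell t)/\ell$ is within $\eta/5$ of $-\eta e/2$. Also, $y-t$ is within $\eta/10$ of $ue$ for some $u>\eta/2$. The inner product of $S(\theta+\ell t)/\ell$ and $y-t$ is thus at most $-0.3\eta u+0.07\eta^2<0$. This contradicts (A4) and proves the claim.

For $t\in\mathcal T$, Lemma 1(a) gives $ES(\theta+\ell t)-ES(\theta)=-\ell t+o(\ell)$. Let $D_i$ be the centred version of $S_i(\theta+\ell t)-S_i(\theta)$. By Lemma 1(b),

$$\max_{\mathcal I}E\Big|\sum_{i\in\mathcal I}D_i\Big|=O(\sqrt{\kappa\ell})=o(\ell).$$

Lemma 2(c) and Markov's inequality now yield

$$P\{|S(\theta)|\le A\ell\text{ and (A5) fails}\}=o\{\ell^f/\det L(\theta)\}.$$

Since $\phi$ is bounded and Lipschitz, the claim and Lemma 2(a) show that

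$$E\big[|\phi_\ell(\widehat\theta-\theta)-\phi_\ell(S(\theta))|\,;\,|S(\theta)|\le A\ell\big]\le\frac{CA^f\eta+o(1)}{\det L(\theta)}.$$

As $\eta$ is arbitrary, the left side is $o(1/\det L(\theta))$.

By (A3), $E[\phi_\ell(S(\theta));|S(\theta)|>A\ell]\le C/\{A\det L(\theta)\}$. It remains to apply Lemma 2(b), noting that $ES(\theta)=-\theta+O(\kappa)=-\theta+o(\ell)$ and $L(\theta)\ge\ell I$. ∎

**Proof of Lemma 4** Put $y(\theta)=L(\theta)^{-1}\theta$ and $\mathcal D_B=\{\theta:|y(\theta)|<B\}$. Since $\|L(\theta)\|\le C\sqrt\kappa$ everywhere, $\mathcal D_B$ lies in the ball of radius $CB\sqrt\kappa$. By Lemma 1(c) and (A1), $L$ is Lipschitz on that ball with constant $C\kappa/\ell=o(1)$.

For each $|y|<B$, the map $\theta\mapsto L(\theta)y$ is therefore a contraction of the ball. It follows that $y(\cdot)$ is a Lipschitz bijection from $\mathcal D_B$ onto $\{|y|<B\}$. Differentiating $\theta=L(\theta)y(\theta)$ gives $L\nabla y=I+O(B\kappa/\ell)$ almost everywhere. Consequently

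$$\det\nabla y(\theta)=\frac{1+o(1)}{\det L(\theta)}\quad\text{a.e. on }\mathcal D_B,\qquad \int_{\mathcal D_B}\frac{d\theta}{\det L(\theta)}\le CB^f. \tag{A6}$$

Let $\mathcal E=\{\check\theta\in\mathcal D_B,\ |S(\check\theta)|\le A\ell\}$. By Lemma 3 and a change of variables, the law of $y(\check\theta)$ restricted to $\mathcal E$ has density at least $\phi(y)-C/A-o(1)$ on $\{|y|<B\}$. Let $n$, then $A$, then $B$ tend to infinity. This proves (a), and shows that $\liminf P(\mathcal E)$ can be made arbitrarily close to one. Part (b) follows, since $\widehat\theta=\check\theta-\ell\xi$.

For (c), integrate over the value of $\check\theta$ and use $\phi_\ell\le\ell^{-f}$:

$$E\Big[\Big|\sum_iD_i(\check\theta)\Big|;\mathcal E\Big]\le\ell^{-f}\int_{\mathcal D_B}E\Big[\Big|\sum_iD_i(\theta)\Big|;|S(\theta)|\le A\ell\Big]d\theta .$$

This tends to zero by Lemma 2(c) and (A6). ∎

**Proof of Lemma 5** Subtracting $v_{ij}^T\theta$ from every $r_{ij}$ is the same as replacing $U_i$ by $U_i-W_i\Delta_n^{-1/2}\theta$. Move this translation onto $p_i$, whose gradient is integrable. For every bounded measurable $G$ we obtain

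$$\nabla\varphi(\theta)=\Delta_n^{-1/2}W_i^TE\big[G\big((r_{ij}-v_{ij}^T\theta)_j\big)s_i\big]. \tag{A7}$$

Also $Es_i=0$.

(a) Apply (A7) to $a^TS_i$ with $|a|=1$. For small $|\theta|$, Lemma 1(a) and the Cauchy–Schwarz inequality give the Cramér–Rao bound

$$\tfrac12\le|a^T\nabla ES(\theta)a|\le\frac Ch\sum_i\{\operatorname{Var}a^TS_i(\theta)\}^{1/2}\le\frac Ch\{n\,a^T\Sigma(\theta)a\}^{1/2}.$$

(b) Hölder's inequality in (A7) gives $|\nabla\varphi|\le CJh^{-1}\varphi^{1-1/q}$. Since $n^{4/q}\le e^4$, we have $\varphi^{1-1/q}\le e^4(\varphi+n^{-4})$. Hence $|\nabla\log(\varphi+n^{-4})|\le CJ/h$, and we integrate along a segment. ∎

**Proof of Theorem 1** Write $\check L=L(\check\theta)$. We first show, for every $\ell$ satisfying (3.1) and without using (3.2), that

$$\check L^{-1}(\widetilde\Sigma+\ell^2I)\check L^{-1}=I+o_P(1). \tag{A8}$$

For $\widetilde\Sigma=\Sigma(\widehat\theta)$, Lemmas 1(c) and 4(b) give $\|\widetilde\Sigma-\Sigma(\check\theta)\|=O_P(\kappa\ell)=o_P(\ell^2)$, which suffices.

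For the cluster-robust matrix we use Lemma 4(c) twice. On $\{|\xi|\le A\}$,

$$\ell^{-2}\Big\|\widetilde\Sigma-\sum_iS_i(\check\theta)S_i(\check\theta)^T\Big\|\le C\kappa\ell^{-2}\sum_i\omega_i(\check\theta,A\ell).$$

At a fixed $\theta$, the right side is a sum of nonnegative terms with total mean $O(\kappa/\ell)$. It is therefore $o_P(1)$ at $\check\theta$.

Next take $D_i=L^{-1}(S_iS_i^T-\operatorname{Var}S_i)L^{-1}$, with all factors evaluated at a point $|\theta|\le B\sqrt\kappa$. Exact offsets give $|ES_i(\theta)|\le C\kappa_i|\theta|$, so $\sum_i\|ED_i\|=O(\kappa^2/\ell^2)$. Moreover,

$$\sum_iE\|D_i-ED_i\|^2\le\sum_iE|L^{-1}S_i|^4\le\frac{C\kappa^2}{\ell^2}\sum_iE|L^{-1}S_i|^2\le\frac{C\kappa^2}{\ell^2}\{f+o(1)\}.$$

Thus $\sum_iD_i(\check\theta)=o_P(1)$, and (A8) follows.

By (3.2), we can choose $\ell$ satisfying (3.1) with $\ell^2/\lambda_{\min}(\widetilde\Sigma)=o_P(1)$. Then (A8) gives $\check L^{-1}\widetilde\Sigma\check L^{-1}=I+o_P(1)$. In particular $\widetilde\Sigma^{-1/2}\check L=O_P(1)$, and (A1) yields

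$$\|I-\widetilde\Sigma^{-1/2}\check L\|\le\|\widetilde\Sigma^{-1/2}\check L\|\,\|\check L^{-1}\widetilde\Sigma\check L^{-1}-I\|=o_P(1).$$

Finally,

$$\widetilde\Sigma^{-1/2}\widehat\theta=(\widetilde\Sigma^{-1/2}\check L)\check L^{-1}\check\theta-\ell\widetilde\Sigma^{-1/2}\xi,$$

and Lemma 4(a) completes the proof. ∎

**Proof of Theorem 2** Choose $\ell$ with $\kappa=o(\ell)$ and $\ell=o(h/\sqrt n)$; it satisfies (3.1). By Lemma 5(a) and (A8), $\lambda_{\min}(\widetilde\Sigma)\ge ch^2/n$ with probability tending to one. This proves (a).

For (b), note that $nh^2\to\infty$, because $\kappa\ge1/n$. Hence $n^{-3}=o(h^2/n)$. For a unit vector $a$, apply Lemma 5(b) to $\{a^TS_i-Ea^TS_i(\theta')\}^2$ and sum over $i$:

$$a^T\Sigma(\theta)a\le\sum_iE\{a^TS_i(\theta)-Ea^TS_i(\theta')\}^2\le e^{CJ|\theta-\theta'|/h}\{a^T\Sigma(\theta')a+n^{-3}\}. \tag{A9}$$

Use this in both directions, with one of the two points equal to zero. Since $J\sqrt\kappa/h\to0$, we obtain $\Sigma^{-1/2}L(\theta)^2\Sigma^{-1/2}\to I$ uniformly on $|\theta|\le B\sqrt\kappa$.

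By Lemma 3, the density of $\Sigma^{-1/2}\check\theta$ then has limit inferior at least $\phi$ at every point. Scheffé's argument gives convergence to $N(0,I)$ in total variation.

It remains to remove $\ell\xi$. By equivariance, $\widehat\theta+t$ is the estimator obtained after translating each $U_i$ by $t_i=W_i\Delta_n^{-1/2}t$. The squared Hellinger distance between the original and translated laws of $(U_i,\epsilon_i)$ is at most $|t_i|^2E|s_i|^2/4$. This follows by integrating $\nabla\sqrt{p_i}$ along a segment.

Squared Hellinger distance is subadditive over independent units. The laws of $\widehat\theta$ and $\widehat\theta+t$ are therefore within $C\sqrt n|t|/h$ in total variation. Averaging over $t=\ell\xi$ gives the bound $C\sqrt n\,\ell/h\to0$. Finally, $V_n^{-1/2}(\widehat\gamma-\gamma_n)$ is a non-random orthogonal transformation of $\Sigma^{-1/2}\widehat\theta$. ∎

**Proof of Theorem 3** In both cases we can choose $\ell$ satisfying (3.1) with $\ell^2=o(\lambda_{\min}(\Sigma))$. Let $D_i(\theta)$ be the centred version of $S_i(\theta)-S_i(0)$. Lemmas 1(a) and 4(b) give

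$$\widehat\theta-S(0)=\sum_iD_i(\check\theta)+O_P(\ell).$$

The left side of (3.4) has norm $|\Sigma^{-1/2}\{\widehat\theta-S(0)\}|$. By Lemma 4(c), applied to $\Sigma^{-1/2}D_i$, it suffices to show that for every $B$

$$\sup_{|\theta|\le B\sqrt\kappa}\ \sup_{|a|=1}\frac{\sum_i\operatorname{Var}\{a^TD_i(\theta)\}}{a^T\Sigma a}\to0. \tag{A10}$$

Normality then follows from Lindeberg's theorem, since $|\Sigma^{-1/2}S_i(0)|\le C\kappa/\ell\to0$.

*Case* (a). Write $\theta=\delta e$ with $|e|=1$ and $0<\delta\le B\sqrt\kappa$. Put

$$\sigma^2=a^T\Sigma a\ge ch^2/n,\qquad F_i(s,t)=a^TS_i(se+ta).$$

For an array $F=(F_i)$, define the seminorm $\|F\|_*=(\sum_i\operatorname{Var}F_i)^{1/2}$. By (A9),

$$\sum_iE\{F_i(s,t)-EF_i(0,0)\}^2\le C\sigma^2\qquad\text{for }|s|,|t|\le h/J. \tag{A11}$$

Fix an integer $k\ge1$ and put $t_0=h/(kJ)$. For large $n$ we have $(k+1)\delta\le h/J$. The constants $C$ below do not depend on $k$. We average $F$ first in $t$ and then in $s$.

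Since $F_i(s,t)$ is nonincreasing in $t$,

$$\sum_{l=1}^k\{F_i(s,(l-1)t_0)-F_i(s,lt_0)\}^2\le\{F_i(s,0)-F_i(s,kt_0)\}^2 .$$

By Lemma 5(b), the expectations of the $k$ terms on the left agree up to a constant factor and an additive $Cn^{-4}$. Summing over $i$ and using (A11), we obtain, for $s\in\{0,\delta\}$,

$$\sum_iE\{F_i(s,0)-F_i(s,t_0)\}^2\le C\sigma^2/k+Cn^{-3}.$$

Let $\bar F(s)=t_0^{-1}\int_0^{t_0}F(s,t)\,dt$. Monotonicity gives

$$\|F(s,0)-\bar F(s)\|_*^2\le\{C/k+o(1)\}\sigma^2,\qquad s\in\{0,\delta\}. \tag{A12}$$

Next let $\widetilde F(s)=(2k\delta)^{-1}\int_{-k\delta}^{k\delta}\bar F(s+u)\,du$. The ranges of integration for $s=0$ and $s=\delta$ differ by two intervals of length $\delta$. So (A11) gives

$$\|\widetilde F(\delta)-\widetilde F(0)\|_*\le C\sigma/k. \tag{A13}$$

To compare $\widetilde F$ with $\bar F$, we use the fact that the score is a gradient. With $R_i(\theta)=\sum_jw_{ij}\rho_\tau(r_{ij}-v_{ij}^T\theta)$,

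$$\bar F_i(s)=t_0^{-1}\{R_i(se)-R_i(se+t_0a)\}.$$

For small $|\theta'|$ and small $u\ge0$, the second difference

$$R_i(\theta'+ue)+R_i(\theta'-ue)-2R_i(\theta')=\int_0^ue^T\{S_i(\theta'-u'e)-S_i(\theta'+u'e)\}\,du'$$

has second moment at most $C\kappa_i^2u^3$, by Lemma 1(b). Now $\widetilde F(s)-\bar F(s)$ is half the average of the second differences of $\bar F$ with steps $u\in[0,k\delta]$. Hence, for $s\in\{0,\delta\}$,

$$\|\widetilde F(s)-\bar F(s)\|_*^2\le\frac{C\kappa(k\delta)^3}{t_0^2}\le\frac{Ck^5B^3J^2\kappa^{5/2}}{h^2}=o(h^2/n). \tag{A14}$$

Combining (A12)–(A14) gives

$$\|F(\delta,0)-F(0,0)\|_*\le\{Ck^{-1/2}+o(1)\}\sigma,$$

uniformly in $a$ and $\theta$. Letting $k\to\infty$ proves (A10).

*Case* (b). Decomposing variances by conditioning on $U_i$ gives $a^T\Sigma a\ge c\sum_{i,j}w_{ij}^2(a^Tv_{ij})^2$ and

$$\sum_i\operatorname{Var}\{a^TD_i(\theta)\}\le C|\theta|\sum_{i,j}w_{ij}^2(a^Tv_{ij})^2+C|\theta|^2\sum_i\kappa_i^2\le CB\sqrt\kappa\,a^T\Sigma a+CB^2\kappa^2.$$

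This proves (A10). ∎

**Proof of Theorem 4** In this proof, $\phi$ and $\Phi$ are the univariate standard normal density and distribution function. Write $\widehat\gamma=(\widehat\alpha,\widehat\beta/h)^T$. By Lemma 4(b), $\widehat\alpha$ and $\widehat\beta$ are $O_P(n^{-1/2})$.

(a) Pass to a subsequence on which $nh^2$ has a finite limit. With probability tending to one, the common fitted residual of unit 1 is nonzero and has the sign of $U_{10}$. In each noisy group, the empirical distribution function of the errors has expected uniform distance $O(m^{-1/2})$ from $\Phi$.

Put $d_i=hU_{i1}-\widehat\beta$. The subgradient condition for $\widehat\beta$, multiplied by $n$, therefore gives

$$\tfrac12\operatorname{sgn}U_{10}+\tfrac12\sum_{i\ge2}\{\Phi(U_{i0}-\widehat\alpha+d_i)-\Phi(U_{i0}-\widehat\alpha-d_i)\}=o_P(1).$$

Since $\sum_i|d_i|^3=O_P(n^{-1/2})$, the second term equals $\sum_{i\ge2}d_i\phi(U_{i0}-\widehat\alpha)+o_P(1)$. Expand to second order in $\widehat\alpha$, and use $\sum_iU_{i1}\phi'(U_{i0})=O_P(\sqrt n)$. This gives

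$$h\sum_{i\ge2}U_{i1}\phi(U_{i0}-\widehat\alpha)=h\sum_{i\ge2}U_{i1}\phi(U_{i0})+O_P(h).$$

Also $n^{-1}\sum_{i\ge2}\phi(U_{i0}-\widehat\alpha)\to E\phi(U_{10})$ in probability. Hence

$$E\phi(U_{10})\cdot n\widehat\beta=\tfrac12\operatorname{sgn}U_{10}+h\sum_{i\ge2}U_{i1}\phi(U_{i0})+o_P(1).$$

The limit has characteristic function $\cos(t/2)e^{-c't^2}$ for some $c'\ge0$, so it is neither normal nor degenerate. By the convergence of types theorem, no non-random rescaling of $\widehat\beta$ has a standard normal limit. This proves (a).

(b) Pass to a subsequence on which $nh^{8/3}$ is bounded, and put $\alpha_n=n^{-1/2}\ge ch^{4/3}$. Define

$$T_i(\alpha)=\frac1{4m}\sum_j\frac{X_{ij}}h\,\psi_{1/2}(Y_{ij}-\alpha).$$

By symmetry, $ET_i(\alpha)=0$ and $\Delta_n$ is diagonal. The linear term for $\widehat\beta$ is therefore $c_nn^{-1}\sum_iT_i(0)$, where $c\le c_n\le C$. Up to an error of $L^2$ norm $O(m^{-1/2})=o(h)$,

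$$T_i(\alpha)=\frac{h^{1/3}}4\operatorname{sgn}(U_{i1})\,1\{|U_{i0}-\alpha|<h^{4/3}|U_{i1}|\}+\frac{\Phi(U_{i0}-\alpha+hU_{i1})-\Phi(U_{i0}-\alpha-hU_{i1})}4 .$$

Both terms have second moment $O(h^2)$. When $\alpha$ moves from $0$ to $\alpha_n$, the second term changes by $O(h\alpha_n)$ in $L^2$. The indicator in the first term changes with probability at least $c\min(\alpha_n,h^{4/3})$, which is of order $h^{4/3}$. Hence

$$ch^2\le\operatorname{Var}\{T_i(\alpha_n)-T_i(0)\}\le Ch^2. \tag{A15}$$

Suppose that (3.4) holds. Then

$$\widehat\beta=c_nn^{-1}\sum_iT_i(0)+o_P(h/\sqrt n).$$

Subtract $\alpha_n$ from every $U_{i0}$. In the normal and logistic location families, the law of $n$ observations shifted by $n^{-1/2}$ is contiguous to the unshifted law [21, Chapters 6–7]. So the last display also holds for the shifted data.

The shift leaves $\widehat\beta$ unchanged and turns $T_i(0)$ into $T_i(\alpha_n)$. It follows that

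$$\frac1{h\sqrt n}\sum_i\{T_i(\alpha_n)-T_i(0)\}=o_P(1).$$

The summands are independent, centred and bounded, and $h\sqrt n\to\infty$. By (A15) and Lindeberg's theorem, the left side has a nondegenerate normal limit along a further subsequence. This contradiction proves (b). ∎
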